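# The Sample Complexity of Unsupervised Speech Recognition on Random Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (ASR-U) seeks a map from $n$ speech units to $m$ text units, given only unpaired corpora. Wang et al. (2023) proved that the map is learnable under a rank condition, which they supported with an analysis of random Markov languages. On those languages, however, their guarantee requires $n^{(1-o(1))n}$ samples. We determine the amount of text actually needed, up to a constant factor. If $m=\lfloor n^\alpha\rfloor$, $1/\alpha$ is not an integer and $k=\lceil1/\alpha\rceil$, it is $\Theta(n(n/m)^k\log n)$ tokens. This much text and $O(n^4)$ tokens of speech give exact recovery, even from short stationary sentences. With asymptotically less text, every estimator mislabels almost all speech units, even if it knows the speech distribution. The exponent of the threshold jumps at $\alpha=1/2,1/3,1/4,\dots$

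## 1 Introduction

An ASR-U system learns to transcribe from a speech corpus and a text corpus with no pairing between them. Such systems have existed since Liu et al. (2018), and wav2vec-U (Baevski et al., 2021) made them competitive with supervised ones. Wang et al. (2023) explained why the task can be solved at all. Their main theorem gives conditions under which the matrix $P^X$ of positional unigram probabilities has full column rank, so that it determines the speech-to-text map. Their sample complexity scales as $\sigma_{\min}(P^X)^{-2}$, and they use random reversible Markov chains to argue that the conditions are mild. Later guarantees rest on the same kind of rank condition (Yang et al., 2026; Wang et al., 2026). But a random chain mixes within a few steps, so the rows of $P^X$ nearly coincide and the guarantee becomes superexponential. It has remained unclear how much of this cost belongs to the problem and how much to the method.

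This paper answers that question for the random languages of Wang et al. (2023). First, we replace the rank condition by a margin condition that contains it as a special case. Next, we show that the $k$-th order cumulants of a random language have a large margin, which gives polynomial sample complexity. Finally, we bound the information that text carries about the map. The two bounds agree up to a constant factor.

## 2 Problem formulation

**General formulation.** A speech sentence $X_0,\dots,X_{L-1}$ is a Markov chain on a set $\mathbb X$ of $n$ units, with initial distribution $\pi$ and transition matrix $A$. The true generator is a map $g:\mathbb X\to\mathbb Y$, where $|\mathbb Y|=m$. Its 0/1 matrix is $O_g$ and its classes are $\mathbb X_y=g^{-1}(y)$. A text sentence is $Y_t=g(X_t)$ for a fresh speech sentence that is not observed.

The learner receives independent sentences containing $T^X$ speech tokens and $T^Y$ text tokens in total. It knows neither $A$ nor $\pi$. This is the unmatched setup of Wang et al. (2023) with unigram states.

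We write $\operatorname{dist}(g,h)$ for the number of units on which two maps differ. A map is *balanced* if each class has between $n/2m$ and $2n/m$ elements.

**Random languages.** Following Corollary 1 of Wang et al. (2023), let $W$ be symmetric, with independent uniform entries on and above the diagonal. The scale is irrelevant, so we use $[0,1]$. Put
$$d_x=\sum_{x'}W_{xx'},\qquad D=\operatorname{diag}(d_x),\qquad Z=\sum_xd_x,\qquad A=D^{-1}W .$$
The stationary distribution is $\mu_x=d_x/Z$. The map $g$ is chosen independently of $W$.

Fix $\alpha\in(0,1)$ with $1/\alpha$ not an integer, and let $m=\lfloor n^\alpha\rfloor$ and $k=\lceil1/\alpha\rceil\ge2$. For some $\eta>0$ and all large $n$,
$$m^{k-1}\le n^{1-\eta},\qquad m^k\ge n^{1+\eta}.\tag{1}$$
Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and, in the lower bound, on the constant $C_0$ of Theorem 3(b). We write $\|\cdot\|$ for the Euclidean or operator norm.

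**Theoretical questions of ASR-U.** *How much unpaired data is necessary and sufficient to recover $g$, and which statistics should the learner match?*

## 3 Theoretical analysis of ASR-U

### 3.1 Learnability of ASR-U: a margin condition

Let $\mathcal H\ni g$ be a set of candidate maps. Let $\Theta(h)$ be a vector of statistics of the text that $h$ would generate.

**Definition 1 (margin).** The margin of $\Theta$ at $g$ is
$$\gamma=\min_{h\in\mathcal H\setminus\{g\}}\frac{\|\Theta(h)-\Theta(g)\|^2}{\operatorname{dist}(g,h)}.$$

**Theorem 1.** *Consider any language with $\gamma>0$. Suppose the learner has:*

1. *vectors $\hat\Theta(h)$ with $\|\hat\Theta(h)-\Theta(h)\|\le\sqrt\gamma/8$ for all $h\in\mathcal H$;*
2. *independently of these, $M$ i.i.d. copies of a vector $\xi$ with mean $\Theta(g)$ and $\operatorname{Var}\langle\theta,\xi\rangle\le v\|\theta\|^2$ for all $\theta$.*

*If $M\ge C(v/\gamma+n)\log(2nm/\delta)$, with $C$ absolute, then $g$ can be recovered with probability at least $1-\delta$.*

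Let $P^X$ be the matrix with rows $\pi^\top A^t$, $0\le t<L$. The choice $\Theta(h)=P^XO_h$ has $\gamma\ge2\sigma_{\min}(P^X)^2$, since $\|O_g-O_h\|_F^2=2\operatorname{dist}(g,h)$. Full column rank is therefore one way to have a positive margin.

We use a different statistic. Let $\Pi_y$ be the coordinate projection onto $\mathbb X_y$, and let $R=A-\mathbf1\mu^\top$. For a starting distribution $\nu$ and a word $w=y_1\cdots y_\ell$, define
$$P^\nu_\ell(w)=\nu^\top\Pi_{y_1}A\Pi_{y_2}\cdots A\Pi_{y_\ell}\mathbf1,\qquad 
\kappa^\nu_\ell(w)=\nu^\top\Pi_{y_1}R\Pi_{y_2}\cdots R\Pi_{y_\ell}\mathbf1 .$$
The first is the probability of $w$, and the second is its *Boolean cumulant*. We omit the superscript when $\nu=\mu$. We write $\kappa_\ell[h]$ for the stationary cumulant vector under a map $h$. Expanding $A=\mathbf1\mu^\top+R$ and $R=A-\mathbf1\mu^\top$ gives
$$P_\ell^\nu=\sum\kappa^\nu_{\ell_1}\otimes\kappa_{\ell_2}\otimes\cdots\otimes\kappa_{\ell_s},\qquad
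\kappa_\ell^\nu=\sum(-1)^{s-1}P^\nu_{\ell_1}\otimes P_{\ell_2}\otimes\cdots\otimes P_{\ell_s},\tag{2}$$
where both sums run over the compositions $\ell=\ell_1+\dots+\ell_s$. Cumulants can thus be estimated from text alone.

### 3.2 Finite-sample learnability of random languages

**Positional unigrams.** We first measure what the rank condition provides.

**Proposition 1.** *With probability $1-O(1/n)$, for all $\pi$, $L$ and $g$,*
$$\sigma_{\min}(P^X)\le2(C/\sqrt n)^{n-2},\qquad \sigma_{\min}(P^XO_g)\le2\sqrt n\,(C/\sqrt n)^{m-2}.$$

Theorem 3 of Wang et al. (2023) requires both sample sizes to exceed $\sigma_{\min}(P^X)^{-2}$. On a random language, this is at least $n^{(1-o(1))n}$.

**Cumulants.** The cumulant of order $k$ has a polynomial margin.

**Theorem 2.** *Fix a balanced $g$. With probability $1-o(1)$ over $W$, every balanced $h$ satisfies*
$$\|\kappa_k[h]-\kappa_k[g]\|^2\ge c\,n^{-k-1}\operatorname{dist}(g,h).$$

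The proof must handle exponentially many maps $h$. For each one, we find words on which certain edge weights affect $\kappa_k[g]$ linearly and do not affect $\kappa_k[h]$ at all. We then resample those weights while preserving every degree.

Our main result follows.

**Theorem 3 (sample complexity).** *Let*
$$T^*=n\,(n/m)^k\log n .$$

*(a) There is an estimator with the following property. Let $g$ be balanced, $\pi$ arbitrary and $L\ge3k+10$. If $T^Y\ge CT^*$ and $T^X\ge Cn^4(\log n)/m$, it outputs $g$ with probability $1-o(1)$ over $W$ and the corpora.*

*(b) Let $g$ be uniformly random. Let $\pi$ be either $\mu$ or a fixed distribution with $\max_x\pi_x\le C_0/n$. For all $L$ and $T^X$, every estimator $\hat g$, even one given $W$ and $\pi$, satisfies*
$$\mathbb E\,\frac{|\{x:\hat g(x)=g(x)\}|}{n}\le C\,\frac{T^Y}{T^*}+o(1).$$

A uniformly random map is balanced with probability $1-o(1)$, so the two parts match. Part (a) includes $\pi=\mu$, for which $P^X$ has rank one.

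**Corollary 1.** *Suppose $\alpha<1/3$, $L\ge 3k+10$ and $\pi$ is as in (b). With corpora of equal size, $\Theta(T^*)$ tokens are necessary and sufficient.*

Indeed, here $k\ge4$, so $m^{k-1}\le n\le n^{k-3}$ and $n^4(\log n)/m\le T^*$.

The threshold is $n^{\beta(\alpha)}\log n$ up to a constant, where $\beta(\alpha)=1+\lceil1/\alpha\rceil(1-\alpha)$.

| Range of $\alpha$ | Statistics matched | Text tokens |
|---|---|---|
| $(1/2,1)$ | bigrams | $\Theta(n^3m^{-2}\log n)$ |
| $(1/3,1/2)$ | trigrams | $\Theta(n^4m^{-3}\log n)$ |
| $(1/4,1/3)$ | 4-grams | $\Theta(n^5m^{-4}\log n)$ |

As $\alpha$ decreases through $1/j$, for an integer $j\ge2$, the exponent jumps from $j$ to $j+1-1/j$.

### 3.3 Information content of unpaired text

Theorem 3(b) is a consequence of the following bound.

**Theorem 4.** *In the setting of Theorem 3(b),*
$$I(g;\mathrm{text}\mid W)\le Cm^{k-1}\log n+C\,T^Y(m/n)^k .$$

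This explains the jumps. The map has entropy $n\log m$. Statistics of order below $k$ consist of only $O(m^{k-1})$ numbers, which is too few to describe it. The remaining information arrives at a rate of $O((m/n)^k)$ per token.

All proofs are in Appendix A.

## 4 Related works

Glass (2012) posed ASR-U as a decipherment problem. Liu et al. (2018) and Baevski et al. (2021) approached it with adversarial training, while Yeh et al. (2019) and Wang et al. (2024) match $n$-gram or skipgram statistics directly. The closest theory is that of Wang et al. (2023), whose model we use and on whose conditions Wang et al. (2026) build. Mariooryad et al. (2022) study identifiability for binary alphabets. Yang et al. (2026) bound the classification error in a different model, in which speech is emitted from text. They assume that the positional unigram matrix of the text has full rank. In our setting that matrix is $P^XO_g$, which Proposition 1 also covers.

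Our text process is a hidden Markov model (HMM) with more states than outputs. Huang et al. (2016) recover generic HMMs from exact probabilities of windows of length $O(\log_mn)$. Bhaskara et al. (2019) give polynomial guarantees for sparse transitions and perturbed emissions. Sharan et al. (2017) show that polynomially many samples do not suffice for dense random walks with polylogarithmic output alphabets. Our lower bound follows their outline: the process forgets its past, and short windows have few parameters. The additional step that makes it sharp is a variance bound for cumulants.

Several of our tools are borrowed. Pairwise-test estimators go back to Le Cam and Birgé, and we use the median-of-means form of Lugosi and Mendelson (2020). For Boolean cumulants, see Speicher and Woroudi (1997). Degree-preserving switchings are a standard source of independent randomness (e.g., Cook, 2017). Bounding mutual information through a finite description is due to Yang and Barron (1999).

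## 5 Conclusion

On random Markov languages, the superexponential cost of the existing ASR-U guarantee comes from its use of positional unigrams. The text actually required is $\Theta(n(n/m)^k\log n)$ tokens. It suffices to match cumulants of the lowest order $k$ for which there are more $k$-grams of text than speech units.

## 6 Limitations

The estimator searches over all balanced maps and takes exponential time. We make no claim about GAN training and report no experiments. The sharp rate concerns random languages with unigram states and deterministic, balanced maps chosen independently of the language. It does not cover integer $1/\alpha$ or $m=n^{o(1)}$. The speech requirement is not claimed to be optimal, and it exceeds $T^*$ when $\alpha>1/3$. The lower bound assumes a diffuse initial distribution.

## A Proofs of theoretical results

### A.1 Preliminaries

Besides scalar concentration inequalities, we use four standard facts.

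- **(F1)** Consider a matrix with at most $N$ rows and columns. Suppose its entries are centered, bounded by 1, and independent (up to symmetry, if it is symmetric). Then its norm is at most $C\sqrt N$ with probability at least $1-4e^{-N}$ (Vershynin, 2018, §4.4).
- **(F2)** Let $f\ge0$ be a convex $\lambda$-Lipschitz function of independent variables, each in an interval of length 1. Then $\Pr[|f-\operatorname{Med}f|\ge t]\le4e^{-ct^2/\lambda^2}$ (Talagrand, 1996). Integration gives $|\sqrt{\mathbb Ef^2}-\operatorname{Med}f|\le C\lambda$, and hence
$$\Pr[f^2\le\tfrac14\mathbb Ef^2]\le C\exp(-c\,\mathbb Ef^2/\lambda^2).$$
- **(F3)** Let $G$ be a centered $n\times n$ random matrix with $\|G\|\le2$ and $\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\le s$. The mean of $N$ independent copies has norm at most $C(\sqrt{s\log n/N}+\log n/N)$ with probability $1-O(1/n)$ (Tropp, 2012).
- **(F4)** Under the uniform measure on a unit cube, every Lipschitz $f$ satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

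Let $\Xi=W-\frac12\mathbf1\mathbf1^\top$. Let $\mathcal K$ be the convex set of symmetric matrices with entries in $[0,1]$, $\|\Xi\|\le C_1\sqrt n$ and $\min_xd_x\ge n/4$. Let $\mathcal E$ be the event that $W\in\mathcal K$ and $\max_x|d_x-n/2|\le C_1\sqrt{n\log n}$. For large $C_1$, (F1) and Hoeffding's inequality give $\Pr[\mathcal E]=1-O(1/n)$.

Direct computation gives
$$A-\tfrac1n\mathbf1\mathbf1^\top=D^{-1}\Xi\,(I-\tfrac1n\mathbf1\mathbf1^\top),\qquad R=(I-\mathbf1\mu^\top)(A-\tfrac1n\mathbf1\mathbf1^\top).\tag{3}$$
Hence, on $\mathcal K$,
$$A_{xx'}\le4/n,\qquad \tfrac1{4n}\le\mu_x\le\tfrac4n,\qquad \|R\|\le Cn^{-1/2}.\tag{4}$$
Also $A^t=\mathbf1\mu^\top+R^t$ for $t\ge1$.

Since $\sum_y\|\Pi_yz\|^2=\|z\|^2$, any matrices $R_1,\dots,R_j$ satisfy
$$\sum_{y_0,\dots,y_j}\|\Pi_{y_0}R_1\Pi_{y_1}\cdots R_j\Pi_{y_j}z\|^2\le\|z\|^2\prod_i\|R_i\|^2 .\tag{5}$$

### A.2 Learnability of ASR-U: a margin condition

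*Proof of Theorem 1.* For candidates $h,h'$ at distance $r$, split the copies of $\xi$ into $q=\lceil8r\log(2nm/\delta)\rceil$ blocks of size $\lfloor M/q\rfloor$. Say that $h$ *beats* $h'$ if more than half of the block means $\bar\xi$ satisfy
$$\big\langle\theta,\ \bar\xi-\tfrac12(\hat\Theta(h)+\hat\Theta(h'))\big\rangle>0,\qquad\theta=\hat\Theta(h)-\hat\Theta(h').$$
Output the candidate that beats all others. There is at most one.

Take $h=g$. Then $\|\theta\|\ge\frac34\sqrt{\gamma r}$, so the inner product has mean at least
$$\tfrac12\|\theta\|^2-\tfrac18\sqrt\gamma\,\|\theta\|\ge\tfrac13\|\theta\|^2 .$$
By Chebyshev's inequality, a block fails with probability at most $16v/(\lfloor M/q\rfloor\gamma r)$. This is at most $1/4$ by the assumption on $M$ and $r\le n$.

By Hoeffding's inequality, $g$ fails to beat $h'$ with probability at most $e^{-q/8}\le(\delta/2nm)^r$. At most $(nm)^r$ maps lie at distance $r$ from $g$. The total failure probability is therefore at most $\sum_{r\ge1}(\delta/2)^r\le\delta$. ∎

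### A.3 Finite-sample learnability: the margin of a random language

*Proof of Proposition 1.* Work on $\mathcal E$. Choose a unit vector $z$ orthogonal to $\mu$ and to the first $n-2$ rows of $P^X$. Then
$$\|P^Xz\|^2\le\sum_{t\ge n-2}(\pi^\top R^tz)^2\le2\|R\|^{2(n-2)}.$$
For $P^XO_g$, choose a unit $z\in\mathbb R^m$ orthogonal to $O_g^\top\mu$ and to the first $m-2$ rows, and use $\|O_gz\|\le\sqrt n$. ∎

We turn to Theorem 2. A *label system* $S$ is a tuple of disjoint sets $S_1,\dots,S_k\subset\mathbb Y$, each of size $\lfloor m/20k\rfloor$. Put $V_i=g^{-1}(S_i)$, so that $|V_i|\ge cn$. Define matrices by concatenating columns:
$$U_k=\bar U_k=[\Pi_y\mathbf1]_{y\in S_k},\qquad U_i=[\Pi_yRU_{i+1}]_{y\in S_i},\qquad\bar U_i=[\Pi_y\tfrac2n\Xi\,\bar U_{i+1}]_{y\in S_i},$$
for $i=k-1,\dots,2$. Let $U=U_2$ and $\bar U=\bar U_2$. Their columns are indexed by $S_2\times\dots\times S_k$, and their rows vanish outside $V_2$.

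**Lemma 1.** *With probability $1-o(1)$, every label system satisfies*
$$\|\bar U\|_F^2\ge cn^{3-k},\qquad\|\bar U\|^2\le Cn^{3-k}m^{1-k},\qquad\|U-\bar U\|_F^2\le Cn^{3-k}/m.\tag{6}$$

*Proof.* Put $s_i^2=n^{1-k+i}$. We show by downward induction that
$$\|\bar U_i\|_F\ge cs_i,\qquad\|\bar U_i\|\le Cs_im^{-(k-i+1)/2},\qquad\|U_i-\bar U_i\|_F\le Cs_im^{-1/2}.$$
For $i=k$ these follow from balance, which settles $k=2$. Now let $k\ge3$. The block of $\Xi$ on $V_i\times V_{i+1}$ has independent entries and is independent of $\bar U_{i+1}$.

*First bound.* Condition on $\bar U_{i+1}$. As a function of this block, $\|\bar U_i\|_F$ is convex and has Lipschitz constant at most $\frac2n\|\bar U_{i+1}\|_F$. Its second moment is $|V_i|\|\bar U_{i+1}\|_F^2/(3n^2)$. By (F2), the bound fails with probability at most $Ce^{-cn}$.

*Second bound.* The matrix $\bar U_{i+1}$ has at most $m^{k-2}\le n/m$ columns, and $|\mathbb X_y|\le2n/m$. For fixed unit vectors $z,z'$, Hoeffding's inequality shows that $z^\top\Pi_y\Xi\bar U_{i+1}z'$ is subgaussian at scale $\|\bar U_{i+1}\|$. A union bound over $1/4$-nets of the two spheres, with at most $9^{3n/m}$ pairs, gives
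$$\|\Pi_y\Xi\bar U_{i+1}\|\le C\sqrt{n/m}\,\|\bar U_{i+1}\|$$
except with probability $e^{-n/m}$. Different $y$ occupy disjoint rows and columns of $\bar U_i$, so the bound follows.

There are at most $(k+1)^m$ label systems, and $m=o(n/m)$ by (1). The first two bounds therefore hold for all systems with probability $1-o(1)$.

*Third bound.* On $\mathcal E$, (3) gives $R=\frac2n\Xi+E_1+E_2$. Here $E_1=(D^{-1}-\frac2nI)\Xi$ has norm at most $C\sqrt{\log n}/n$, and $E_2$ has rank at most two and $\|E_2\|_F\le Cn^{-1/2}$. Thus
$$\|U_i-\bar U_i\|_F\le\|R\|\,\|U_{i+1}-\bar U_{i+1}\|_F+\|E_1\|\,\|\bar U_{i+1}\|_F+\|E_2\|_F\|\bar U_{i+1}\|.$$
The second bound gives $\|\bar U_{i+1}\|\le Cs_{i+1}m^{-1/2}$ and, by counting columns, $\|\bar U_{i+1}\|_F\le Cs_{i+1}$. Each of the three terms is therefore at most $Cs_im^{-1/2}$. ∎

*Proof of Theorem 2.* Fix a balanced $h$ at distance $r\ge1$ from $g$.

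*Step 1: choose the words.* For a label system, let $S_0$ be the set of unused labels and put
$$B=\{a\in V_1:h(a)\in S_0\}.$$
Under a uniformly random system, each unit with $g(a)\ne h(a)$ lies in $B$ with probability at least $c$. We can therefore fix a system with $|B|\ge cr$, depending only on $g$ and $h$.

Call a unit *neutral* if both of its labels lie in $S_0$. By balance, at least $0.8n$ units are neutral, while $|B|+|V_2|\le n/10$. Assign distinct neutral partners $a^*$ to the units $a\in B$ and $b^*$ to the units $b\in V_2$.

*Step 2: condition on the degrees.* For $(a,b)\in B\times V_2$, consider the $2\times2$ block of $W$ with rows $a,a^*$ and columns $b,b^*$. These blocks use disjoint edges. Let $\mathcal F$ be generated by their row and column sums together with the weights of all other edges. All degrees are $\mathcal F$-measurable.

Given $\mathcal F$, the weights $W_{ab}$ are independent. Their conditional variances $v_{ab}\in[0,1]$ depend only on the sums of their own block. The $v_{ab}$ are therefore i.i.d. and independent of $\bar U$. Their mean $\bar v$ is a positive absolute constant, since the row and column sums leave one degree of freedom.

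Restrict attention to words in $S_1\times\dots\times S_k$. Every edge in a block has an endpoint whose $h$-label lies in $S_0$. So on these words, $\kappa_k[h]$ is $\mathcal F$-measurable.

Apart from the degrees, $\kappa_k[g]$ depends only on edges between $V_i$ and $V_{i+1}$. The only block edges of this kind are the edges $ab$, and they occur only in the first step. In particular $U$ and $\bar U$ are $\mathcal F$-measurable. Since $\mu_aR_{ab}=W_{ab}/Z-\mu_a\mu_b$, the restricted difference $\kappa_k[g]-\kappa_k[h]$, with rows indexed by the first letter, is
$$\Delta=\Delta_0+Z^{-1}\Lambda\,W_{B\times V_2}\,U .$$
Here $\Delta_0$ is $\mathcal F$-measurable, $\Lambda_{ya}=1[g(a)=y]$, and the zero rows of $U$ outside $V_2$ are omitted. By balance, $\|\Lambda\|^2\le2n/m$.

*Step 3: truncate $U$.* Suppose that (6), an $\mathcal F$-measurable event, holds for this system. Let $E=U-\bar U$. Let $Q$ project orthogonally away from the right singular vectors of $E$ whose singular values exceed $\|\bar U\|$. There are at most $\|E\|_F^2/\|\bar U\|^2$ of these, so
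$$\|UQ\|\le2\|\bar U\|,\qquad\|UQ-\bar U\|_F\le\|EQ\|_F+\|\bar U(I-Q)\|_F\le2\|E\|_F .$$

*Step 4: bound the lower tail.* Put $f=\|Z\Delta Q\|_F$, and denote row $b$ by a subscript. The columns of $\Lambda$ are unit vectors, so
$$\mathbb E[f^2\mid\mathcal F]\ge\sum_{a,b}v_{ab}\|(UQ)_b\|^2\ge\tfrac12\sum_{a,b}v_{ab}\|\bar U_b\|^2-4|B|\,\|E\|_F^2 .$$
Given $\bar U$, the last sum has independent terms in $[0,\|\bar U\|^2]$ and mean $\bar v|B|\|\bar U\|_F^2$. When the first two bounds of (6) hold, Chernoff's inequality shows that it exceeds half its mean except with probability $\exp(-crm^{k-1})$. Outside this exception, (6) gives
$$\mathbb E[f^2\mid\mathcal F]\ge crn^{3-k}.$$

Given $\mathcal F$, the function $f$ is convex in the independent variables $W_{ab}$. Its squared Lipschitz constant is at most $\|\Lambda\|^2\|UQ\|^2\le Cn^{4-k}m^{-k}$. Apply (F2), and use $\|\Delta\|_F\ge f/n^2$ and $m^{k-1}\ge m^k/n$. We obtain
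$$\Pr\big[(6)\text{ holds and }\|\Delta\|_F^2<c\,rn^{-k-1}\big]\le C\exp(-c\,rm^k/n).$$
By (1), $m^k/n\ge n^\eta$. The sum of these probabilities over all $h$ is at most $\sum_{r\ge1}C(nm)^re^{-crn^\eta}=o(1)$. Lemma 1 completes the proof. ∎

### A.4 Finite-sample learnability: the estimator

*Proof of Theorem 3(a).* Condition on $W$ satisfying $\mathcal E$ and Theorem 2. We apply Theorem 1 with $\delta=1/n$, $\mathcal H$ the balanced maps, and $\Theta(h)=\kappa_k[h]$. Thus $\gamma\ge cn^{-k-1}$.

*Independent windows.* Cut each sentence into segments of length $3k+10$ and keep the last $k$ tokens of each. Given all earlier windows, the next one is within total variation $\sqrt n\|R\|^{2k+10}\le Cn^{-k-9/2}$ of a stationary $k$-gram. We use at most $n^{k+3}$ windows. At a cost of $o(1)$ in probability, we may therefore treat them as independent and stationary.

*Text.* Take $k$ text windows. For a composition $k=\ell_1+\dots+\ell_s$, form a word by copying its $i$-th interval from the $i$-th window. Let $\xi$ be the sum of the indicator vectors of these words, with signs $(-1)^{s-1}$. By (2), $\mathbb E\xi=\kappa_k[g]$.

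By (4) and balance, each of the $2^{k-1}$ words takes any given value with probability at most $(8/m)^k$. So we may take $v=Cm^{-k}$. Theorem 1 then requires
$$M\ge C(n^{k+1}m^{-k}+n)\log n=O(T^*).$$

*Speech.* Let $J=\operatorname{diag}(\mu)A$, and let $\hat J$ be the empirical distribution of the first bigram in $N$ speech windows. Put
$$\hat\mu=\hat J\mathbf1,\qquad\hat A=\operatorname{diag}(\hat\mu)^{-1}\hat J,\qquad\hat R=\hat A-\mathbf1\hat\mu^\top .$$
By (F3), both $\|\hat J-J\|$ and $\|\hat\mu-\mu\|_\infty$ are at most $\epsilon/n$ with probability $1-O(1/n)$, where $\epsilon=C\sqrt{n\log n/N}$. For the $N$ chosen below, $\epsilon\le n^{-1/2}$. The identity
$$\hat A-A=\operatorname{diag}(\hat\mu)^{-1}\big(\hat J-J-\operatorname{diag}(\hat\mu-\mu)A\big)$$
then gives $\|\hat R-R\|\le C\epsilon$. Also $\|\hat\mu-\mu\|\le\epsilon n^{-1/2}$.

Define $\hat\Theta(h)$ as $\kappa_k[h]$ with $\hat\mu,\hat R$ in place of $\mu,R$. For any balanced map, (5) and Cauchy–Schwarz at the last letter give
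$$\sum_w(\nu^\top\Pi_{y_1}R_1\cdots R_{k-1}\Pi_{y_k}\mathbf1)^2\le\frac{2n}m\|\nu\|^2\prod_i\|R_i\|^2 .$$
Replacing one factor at a time, we get, for every balanced $h$,
$$\|\hat\Theta(h)-\Theta(h)\|\le C\epsilon\,n^{-(k-2)/2}m^{-1/2}.$$
This is at most $\sqrt\gamma/8$ when $\epsilon\le c\sqrt m\,n^{-3/2}$, which holds for $N=\lceil Cn^4(\log n)/m\rceil$. ∎

### A.5 Information content of unpaired text

Here $g$ has i.i.d. uniform labels. Let $\mathcal G$ be the event that $\mathcal E$ holds, $g$ is balanced, and for all $x,y,y'$,
$$A(x,\mathbb X_y)\ge\frac1{8m},\qquad\pi(\mathbb X_y)\ge\frac1{8m},\qquad\|\Pi_y\Xi\Pi_{y'}\|\le C\sqrt{n/m}.$$
Since $n/m\ge n^{1-\alpha}$, Chernoff's inequality and (F1) give $\Pr[\mathcal G]=1-O(1/n)$. On $\mathcal G$, for $\nu\in\{\pi,\mu\}$ and bounded $\ell$,
$$(8m)^{-\ell}\le P^\nu_\ell(w)\le Cm^{-\ell},\qquad|\kappa^\nu_\ell(w)|\le Cm^{-\ell}.\tag{7}$$
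The last inequality follows from (2).

**Lemma 2 (forgetting).** *There is a constant $K\ge k$ such that, on $\mathcal G$, for every $t>K$, every past and every $y$,*
$$\big|\Pr[Y_t=y\mid Y_0,\dots,Y_{t-1}]-P_{K+1}(y\mid Y_{t-K},\dots,Y_{t-1})\big|\le n^{-k-1}.$$

*Proof.* Let $\mathcal C$ be the convex hull of the rows of $A$. It contains $\mu$ and, for $t\ge1$, the law of $X_t$ given the preceding text. Observing $y$ updates such a law $\nu$ to $A^\top\nu^y$, where $\nu^y=\Pi_y\nu/\nu(\mathbb X_y)$.

Write $|z|_*=\max_y\|\Pi_yz\|$. For $\nu,\rho\in\mathcal C$,
$$\nu^y-\rho^y=\frac{\Pi_y(\nu-\rho)-(\nu-\rho)(\mathbb X_y)\,\rho^y}{\nu(\mathbb X_y)} .$$
We have $\|\rho^y\|\le C\sqrt{m/n}$ and $|(\nu-\rho)(\mathbb X_y)|\le\sqrt{2n/m}\,|\nu-\rho|_*$. Hence $\|\nu^y-\rho^y\|\le Cm|\nu-\rho|_*$.

The vector $\nu^y-\rho^y$ is supported on $\mathbb X_y$ and sums to zero. By (3),
$$\|\Pi_y(A-\tfrac1n\mathbf1\mathbf1^\top)\Pi_{y'}\|\le\frac{C}{\sqrt{nm}}+\frac{C\sqrt{\log n}}{m\sqrt n}\le\frac C{\sqrt{nm}} .$$
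Each update therefore contracts $|\cdot|_*$ by a factor $C\sqrt{m/n}$.

Apply the last $K$ updates both to $\mu$ and to the law of $X_{t-K}$ given the preceding text. The resulting probabilities of $\mathbb X_y$ differ by at most $2\sqrt n(C\sqrt{m/n})^K$. This is at most $n^{-k-1}$ for a large enough constant $K$. ∎

**Lemma 3 (concentration of cumulants).** *Let $\nu\in\{\pi,\mu\}$ and $2\le\ell\le K+1$. There is a vector $\bar\kappa^\nu_\ell$ with*
$$\mathbb E\big[1_{\mathcal G}\|\kappa^\nu_\ell-\bar\kappa^\nu_\ell\|^2\big]\le Cn^{-\ell}.$$
*For $\nu=\mu$, it depends only on the class sizes of $g$. For a fixed $\nu=\pi$, it has the form $\bar\kappa^\pi_\ell(w)=\pi(\mathbb X_{y_1})\Gamma_\ell(w)$, where $\Gamma_\ell$ depends only on the class sizes and $|\Gamma_\ell(w)|\le\sqrt n$.*

*Proof.* Fix $g$, and regard $\kappa^\nu_\ell(w)$ as a function of the independent entries of $W$. Consider a symmetric perturbation $\dot W$ at a point of $\mathcal K$. Then
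$$\dot A=D^{-1}\big(\dot W-\operatorname{diag}(\dot W\mathbf1)A\big),\qquad\dot\mu=Z^{-1}(I-\mu\mathbf1^\top)\dot W\mathbf1 .$$
The rows of $A$ have norm at most $2/\sqrt n$, and $\|\dot W\mathbf1\|\le\sqrt n\|\dot W\|_F$. It follows that
$$\|\dot\mu\|\le Cn^{-3/2}\|\dot W\|_F,\qquad\|\dot R\|_F\le Cn^{-1}\|\dot W\|_F .$$

Differentiating the $i$-th factor $R$ contributes to $\nabla\kappa^\nu_\ell(w)$ a term of norm at most
$$Cn^{-1}\,\|\nu^\top\Pi_{y_1}R\cdots R\Pi_{y_i}\|\ \|\Pi_{y_{i+1}}R\cdots R\Pi_{y_\ell}\mathbf1\| .$$
The two norms involve disjoint letters. By (5), the squares of these terms sum over $w$ to at most
$$Cn^{-2}\|\nu\|^2\,n\,\|R\|^{2(\ell-2)}\le Cn^{-\ell}.$$
If $\nu=\mu$, differentiating $\nu$ contributes a further $Cn^{-3}\cdot n\|R\|^{2(\ell-1)}\le Cn^{-\ell}$. Thus, on $\mathcal K$,
$$\sum_w\|\nabla\kappa^\nu_\ell(w)\|^2\le Cn^{-\ell}.$$

Let $W'$ be the Euclidean projection of $W$ onto $\mathcal K$. The projection is 1-Lipschitz, so the same gradient bound holds almost everywhere for the cumulant evaluated at $W'$. Let $\bar\kappa^\nu_\ell$ be the mean of this cumulant given $g$. The inequality now follows from (F4), because $W'=W$ on $\mathcal G$.

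The law of $W'$ is invariant under permutations of $\mathbb X$. This gives the claim for $\nu=\mu$. For fixed $\pi$, take
$$\Gamma_\ell(w)=\mathbb E\big[(R\Pi_{y_2}\cdots R\Pi_{y_\ell}\mathbf1)_x\big],$$
evaluated at $W'$. This value is the same for all $x\in\mathbb X_{y_1}$, depends only on the class sizes, and is at most $\sqrt n$ in absolute value. ∎

*Proof of Theorem 4.*

*Step 1: a short description.* On $\mathcal G$, let $\Sigma$ record the class sizes and all entries of $\kappa^\pi_\ell$ and $\kappa^\mu_\ell$ for $\ell\le k-1$. Round these entries to a sufficiently small fixed power of $n$. Outside $\mathcal G$, let $\Sigma$ be a special symbol. The entropy of $\Sigma$ is at most $Cm^{k-1}\log n$.

For $\nu\in\{\pi,\mu\}$ and $\ell\le K+1$, there are functions $\tilde\kappa^\nu_\ell$ of $\Sigma$ such that
$$\mathbb E\big[1_{\mathcal G}\,m^\ell\|\kappa^\nu_\ell-\tilde\kappa^\nu_\ell\|^2\big]\le C(m/n)^k .$$
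For $\ell<k$, use the rounded values. For $\ell\ge k$, use Lemma 3 with the rounded values of $\pi(\mathbb X_y)=\kappa_1^\pi(y)$. By (7), we may clip the entries of $\tilde\kappa^\nu_\ell$ to $[-Cm^{-\ell},Cm^{-\ell}]$ without increasing the error.

*Step 2: a reference distribution.* Substitute these vectors into the first formula of (2) with $\ell=K+1$. Project the result onto the convex set of probability vectors satisfying the bounds on $P^\nu_{K+1}$ in (7), and call it $Q^\nu$.

The norm $m^{\ell/2}\|\cdot\|$ is multiplicative under tensor products, and it is at most $C$ on every factor. Replacing one factor at a time gives
$$\mathbb E\big[1_{\mathcal G}\,m^{K+1}\|P^\nu_{K+1}-Q^\nu\|^2\big]\le C(m/n)^k .\tag{8}$$

Define a reference law $\mathcal Q_\Sigma$ for the corpus, with independent sentences. Each sentence draws its first $K+1$ tokens from $Q^\pi$, using a marginal if it is shorter. Every later token is drawn from $Q^\mu$, conditioned on the previous $K$ tokens.

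*Step 3: the divergence.* Work on $\mathcal G$. We use the chain rule and $\mathrm{KL}\le\chi^2$. The initial block of a sentence contributes at most $Cm^{K+1}\|P^\pi_{K+1}-Q^\pi\|^2$.

For a later token, abbreviate $P=P_{K+1}$ and $Q=Q^\mu$, and let $u\in\mathbb Y^K$ be its context. The values $Q(y\mid u)$ lie between $c/m$ and $C/m$. The identity
$$P(y\mid u)-Q(y\mid u)=\frac{(P-Q)(uy)-Q(y\mid u)\,(P-Q)(u)}{P(u)},$$
together with (7) and Cauchy–Schwarz, gives
$$\sum_y\big(P(y\mid u)-Q(y\mid u)\big)^2\le Cm^{2K}\sum_y(P-Q)(uy)^2 .$$
Each context has probability at most $Cm^{-K}$. By Lemma 2, the token therefore contributes at most
$$Cn^{-2k}+Cm^{K+1}\|P-Q\|^2 .$$
Summing over the corpus and applying (8),
$$\mathbb E\big[1_{\mathcal G}\,\mathrm{KL}(\text{law of the text given }g,W\ \|\ \mathcal Q_\Sigma)\big]\le CT^Y(m/n)^k .$$

*Step 4: the information.* Since $\Sigma$ is a function of $(g,W)$,
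$$I(g;\mathrm{text}\mid W)\le H(\Sigma)+I(g;\mathrm{text}\mid W,\Sigma).$$
Mutual information is at most the average divergence from any reference law. So $\mathcal G$ contributes at most $CT^Y(m/n)^k$ to the last term. Its complement contributes at most $\Pr[\mathcal G^c]\,n\log m=O(\log n)$. ∎

*Proof of Theorem 3(b).* Given $W$, the speech corpus is independent of $g$ and the text, so it adds no information. The labels $g(x)$ are independent of each other and of $W$. Hence
$$\sum_xI(g(x);\hat g(x))\le I(g;\mathrm{text}\mid W).$$
Fano's inequality gives $\Pr[\hat g(x)=g(x)]\le\big(I(g(x);\hat g(x))+\log2\big)/\log m$. Average over $x$ and apply Theorem 4. The expected fraction of correct labels is at most
$$\frac{Cm^{k-1}\log n+CT^Y(m/n)^k}{n\log m}+\frac{\log2}{\log m}.$$
By (1) and $\log m\ge c\log n$, this is at most $CT^Y/T^*+o(1)$. ∎
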